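# How much paired data removes the spurious optima of a tabular noisy channel model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy channel model of two sequences can be trained on a mix of paired and unpaired data, but its loss can have spurious local minima. We ask how much paired data removes them in the worst case. We study the population loss for a known prior and a well-specified tabular decoder with a fixed alignment, on sequences of length at most $n$. For decoders that do not see past outputs, the threshold for the ratio of paired to unpaired examples is $(0.569\ldots+o(1))\sqrt{n/\log n}$. It is $\log n-\log\log n+O(1)$ for a memoryless decoder when the truth is a substitution cipher, and $\Theta(\sqrt n)$ when the decoder may see past outputs. Our upper bounds do not depend on the alphabets or the decoder's window, and above them EM converges geometrically from every positive initialization. For decoders that do not see past outputs, the dependence on length can be removed by making the posterior use each context as often, on average, as the prior does. The worst-case threshold over all lengths is then exactly $e-1$.

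## 1 INTRODUCTION

Speech recognition, transliteration and decipherment all require the relation between two sequences, and often have few examples in which both are observed. Mariooryad et al. (2022) approach such problems with a noisy channel model, made of a prior $p(x)$ and a time-local decoder $p(y\mid x)$. Their loss gives weights $\alpha$, $\beta$ and $\gamma$ to $x$-only, $y$-only and paired data.

They observe that this loss has spurious local optima when $\alpha$ and $\gamma$ are small, inherited from the relabeling symmetry at $\alpha=\gamma=0$. They also meet such optima when breaking a substitution cipher with a known prior. At the other extreme, with only paired data, the loss of a tabular decoder is convex. At what paired fraction does the last spurious optimum disappear?

We answer this question in the worst case, for the population loss of a well-specified tabular decoder with a known prior and a fixed alignment. The answer is stated in terms of the *paired ratio* $\rho=\gamma/\beta$ and the maximum output length $n$. Logarithms are natural.

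| Decoder | Loss | Threshold for $\rho$ |
|---|---|---|
| Sees past outputs | standard | $\Theta(\sqrt n)$ |
| Does not see past outputs | standard | $(0.569\ldots+o(1))\sqrt{n/\log n}$ |
| Memoryless, truth is a cipher | standard | $\log n-\log\log n+O(1)$ |
| Does not see past outputs | balanced (§4) | $e-1$, over all $n$ |

In particular, no fixed paired fraction below one is enough for the standard loss. This holds even for binary ciphers that are identifiable with no paired data.

Our contributions in this setting are:

- The threshold for decoders without output feedback, with its exact leading constant and an explicit sufficient condition for every $n$ (§3.1).
- The threshold for substitution ciphers, up to an additive constant (§3.3).
- The order of the threshold with output feedback, which is strictly larger (§3.4).
- The exact, length-free threshold for a balanced version of the loss (§4).

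All proofs are in the appendices.

## 2 MODEL

The prior $p(x)$ is known and has finite support. This idealizes plentiful $x$-only data and makes the $\alpha$ term of the loss constant. Each $x$ determines an output length $n(x)\le n$. The output alphabet is finite, and
$$p_O(x,y)=p(x)\prod_{t=0}^{n(x)-1}O(y_t\mid c_t).$$
The *context* $c_t$ lies in a finite set. The parameter $O$ ranges over all stochastic matrices with one row $O_c$ per context. We consider three nested classes.

- A decoder is *autoregressive* if $c_t$ is a fixed function of $(x,t,y_{<t})$.
- It is *feedforward* if $c_t$ is a fixed function of $(x,t)$. A window of $x$ of any width, centered at a given alignment, is an example.
- It is *memoryless* if $x$ and $y$ have the same length and $c_t=x_t$.

The true distribution is $p_{\rm T}=p_{O_{\rm T}}$. A *cipher model* is a memoryless model in which $O_{\rm T}$ is a permutation matrix. The learned $O$ may still be any stochastic matrix.

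After division by $\beta$, the loss of Mariooryad et al. is $\ell=\rho J+M$ with $\rho>0$, where
$$J(O)=\mathrm{KL}\big(p_{\rm T}(x,y)\,\|\,p_O(x,y)\big),\qquad M(O)=\mathrm{KL}\big(p_{\rm T}(y)\,\|\,p_O(y)\big).$$
Data processing gives $M\le J$. We call $O$ *spurious* if $0<J(O)<\infty$. Local minima may lie on the boundary of the set of stochastic matrices, as permutation matrices do.

### 2.1 Model training

Given $O$ with $J(O)<\infty$, the E-step forms $q(x,y)=p_{\rm T}(y)\,p_O(x\mid y)$. The M-step returns the minimizer $O^+$ of
$$G(O')=\rho J(O')+\mathrm{KL}(q\,\|\,p_{O'}).\tag{1}$$
This is also the training procedure of Mariooryad et al. if the encoder is unrestricted, no temperature is applied, and their two losses are minimized exactly in turn. The reason is that their KL encoder loss is minimized by the exact posterior.

The function $G$ is convex, satisfies $G\ge\ell$, and equals $\ell$ at $O$. Hence $\ell(O^+)\le\ell(O)$. Moreover, a local minimum of $\ell$ with finite loss minimizes its own $G$, and so is a fixed point of EM. The same holds for a stationary point in softmax logits.

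We say that *EM contracts* on a class of models if there is a $\kappa>1$, depending only on $\rho$ and $n$, such that
$$J(O^+)\le\frac{\rho+1}{\rho+\kappa}\,J(O)\tag{2}$$
for every model in the class and every $O$ with $J(O)<\infty$. There are then no spurious fixed points, and EM recovers the joint distribution geometrically from every positive initialization.

## 3 LOCAL OPTIMA

The *threshold* of a class is the supremum of the ratios $\rho$ at which some model in it, of length at most $n$, has a spurious local minimum.

All our upper bounds rest on one comparison. The E-step produces a distribution $q$ that is at least as close to the current model as $p_{\rm T}$ is. We show that for large $\rho$, a model fitted to both is closer to $p_{\rm T}$ than to $q$, unless it equals $p_{\rm T}$. At a spurious fixed point these statements conflict. The difficulty is that $q$ may use a context much more often than $p_{\rm T}$ does, and so outweigh the paired data in that row.

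### 3.1 Feedforward decoders

Define
$$\psi(s)=s\log s-s+1,\qquad \zeta=\max_{z>0}\frac{\log(1+z^2)}{z}=0.8047\ldots$$

**Theorem 1.**

(a) *Let $\sigma=\rho^2/2-\rho/3$. If $\sigma>1$ and $\psi(\sigma)>\zeta^2n/4$, then EM contracts on feedforward models of length at most $n$.*

(b) *Fix $0<\lambda<\zeta/\sqrt2$. For all large $n$ there is a memoryless model of length $n$, with three input symbols and two output symbols, that has a spurious local minimum for every $1\le\rho\le\lambda\sqrt{n/\log n}$. The model is identifiable with no paired data. At the local minimum, a posterior sample of $x$ is wrong in every position with probability $1-o(1)$.*

At $\rho=\lambda\sqrt{n/\log n}$ we have $\psi(\sigma)\sim\lambda^2n/2$. The two parts therefore match, and the threshold is
$$\big(\zeta/\sqrt2+o(1)\big)\sqrt{n/\log n}.$$
It is the same for memoryless and feedforward decoders, so widening the window does not raise it asymptotically.

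Part (a) also gives concrete values. For the bigram loss, $n=2$ and $\rho\ge7/3$ suffices. For $n=96$, the length limit in the experiments of Mariooryad et al., $\rho\ge5$ suffices. With their split $\alpha=\beta$, this is $\gamma\ge5/7$.

### 3.2 A worked example

We describe the example behind Theorem 1(b) informally here, and analyze it in §B.2. The language has two sentences,
$$x=\mathtt A^{n-k}\mathtt B^k\ \text{ with probability }1-\tfrac1n,\qquad x'=\mathtt B^{n-k}\mathtt C^k\ \text{ with probability }\tfrac1n.$$
The symbol $\mathtt A$ emits a random bit, while $\mathtt B$ and $\mathtt C$ always emit $1$.

Suppose the posterior attributes nearly all outputs to $x'$. Then $\mathtt B$ receives about $n$ unpaired observations, against a paired weight of only $\rho k$. Its row ends up within about $\rho k/n$ of the row of $\mathtt A$. Explaining an output by $x'$ now costs $\log n$ nats in the prior and order $\rho^2k^2/n$ nats in the first block. But the correct explanation loses order $k$ nats, because $\mathtt B$ no longer fits the last block.

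The mistake therefore sustains itself when $k\gtrsim\log n+\rho^2k^2/n$. Some $k$ satisfies this as long as $\rho\lesssim\sqrt{n/\log n}$.

### 3.3 Substitution ciphers

In the example above, $\mathtt B$ can take over the outputs of $\mathtt A$ cheaply because the two rows overlap. The rows of a cipher do not overlap, and the threshold is exponentially smaller.

**Theorem 2.** *The following hold for all large $n$.*

(a) *If $\rho\ge\log n-\log\log n+10$, then EM contracts on cipher models of length at most $n$.*

(b) *There is a binary cipher model of length $n$, identifiable with no paired data, that has a spurious local minimum for every $1\le\rho\le\log n-\log\log n-10$.*

### 3.4 Autoregressive decoders

With feedforward contexts, overusing a context requires moving to sentences that are improbable under the prior. This cost is the source of the logarithm in Theorem 1. One symbol of output feedback avoids it.

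**Theorem 3.**

(a) *If $\rho\ge8\sqrt n$, then EM contracts on autoregressive models of length at most $n$.*

(b) *For all large $n$ there is a model of length $n$, with three input symbols, three output symbols and contexts $c_t=(x_t,y_{t-1})$, that has a spurious local minimum for every $0<\rho\le\sqrt n/120$.*

## 4 BALANCED TRAINING

The examples above work by overusing a rare context. For a feedforward decoder the correct usage of each context is known from the prior, so we can impose it.

Call $q(x,y)$ *balanced* if $q(y)=p_{\rm T}(y)$ and every context has the same expected count under $q$ as under the prior. Define
$$M^{\rm bal}(O)=\min_{q\text{ balanced}}\mathrm{KL}(q\,\|\,p_O),\qquad \ell^{\rm bal}=\rho J+M^{\rm bal}.$$
Since $p_{\rm T}$ is balanced, $M\le M^{\rm bal}\le J$, and the global minima are unchanged. *Balanced EM* uses the minimizing $q$ in (1), which adds one linear constraint per context to the E-step. The statements of §2.1 about $G$ hold with $\ell^{\rm bal}$ in place of $\ell$.

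**Theorem 4.**

(a) *If $\rho\ge e-1$, then balanced EM has no spurious fixed point, and $\ell^{\rm bal}$ has no spurious local minimum, for any feedforward model of any length. If $\rho>e-1$, then balanced EM satisfies (2) with $\kappa=\psi(1+\rho)>1$.*

(b) *For every $0<\rho<e-1$ there is a memoryless model with binary outputs for which $\ell^{\rm bal}=\ell$ and this loss has a spurious local minimum.*

In terms of fractions, the sharp condition is $\gamma/(\beta+\gamma)\ge1-1/e$.

## 5 RELATED WORK

Theory for unsupervised speech recognition studies when unpaired data determines the recognizer, and with what error (Wang et al., 2023; Yang et al., 2026). Theorems 1(b) and 2(b) show that identifiability does not ensure a benign loss, even when most of the data is paired. In practice, local optima in decipherment are handled with random restarts (Berg-Kirkpatrick and Klein, 2013).

Reweighting labeled and unlabeled data in EM was studied by Nigam et al. (2000). The closest work on our question is Corduneanu and Jaakkola (2002). They trace a path of fixed points as the weight varies and locate its critical points for a given data set, but do not give a weight that excludes all other fixed points. Sula and Zheng (2022) quantify how labels speed up population EM for mixtures. Their results for general exponential family mixtures are local, and their explicit global rates concern two symmetric Gaussians. Without labels, Yang et al. (2015) give local guarantees for Baum–Welch, and Jin et al. (2016) construct bad local maxima for Gaussian mixtures. We are not aware of earlier published thresholds for sequence models that hold uniformly over priors and decoders.

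We use the view of EM as alternating minimization (Csiszár and Tusnády, 1984; Neal and Hinton, 1998). The balanced loss is an instance of posterior regularization (Ganchev et al., 2010). For memoryless models with $n=1$, its E-step is that of Sinkhorn EM (Mena et al., 2020). The constraint is thus known, and our contribution is its threshold.

The constant $1-1/e$ also bounds the probabilities in a capacity-achieving input distribution (Majani, 1988; Shulman and Feder, 2004). The single-row comparison in Theorem 4(a) is essentially the binary-input case of that fact. The scalar estimates in Lemma 2 are those behind the inequalities of Bennett and Bernstein.

## 6 DISCUSSION

For the models studied here, sequence length controls how long spurious optima can survive as paired data is added. They can survive until almost all the data is paired, because the posterior can divert a rare context to another use. For feedforward decoders, balancing the posterior removes this effect and leaves a constant threshold.

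The results are worst-case statements. The lower bounds use specially built priors with long-range dependence, and a particular language may need far less paired data. The separation between Theorems 1 and 3 points in the same direction as the ablation of Mariooryad et al., where access to $y_{t-1}$ hurt training, but does not explain that experiment.

We have not treated sampling error, neural decoders, latent alignments or tempered sampling. Sampling error is a natural next step, since a large $\rho$ can also be obtained by upweighting a small paired corpus.

## A MODEL TRAINING: DETAILS

Let $q$ be the result of an ordinary or balanced E-step. Let $a_c$ and $b_c$ be the expected numbers of occurrences of context $c$ under $p_{\rm T}$ and $q$. Let $P_c$ be the true row. Let $Q_c(v)$ be the expected number of positions under $q$ with context $c$ and output $v$, divided by $b_c$. If $b_c=0$, the row $Q_c$ is arbitrary.

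Expanding the logarithm of the product gives, for every $O'$,
$$J(O')=\sum_ca_c\,\mathrm{KL}(P_c\|O'_c),\qquad \mathrm{KL}(q\|p_{O'})=\mathrm{KL}(q\|p_Q)+\sum_cb_c\,\mathrm{KL}(Q_c\|O'_c).\tag{3}$$
The M-step is therefore
$$O^+_c=\frac{\rho a_cP_c+b_cQ_c}{\rho a_c+b_c},\tag{4}$$
where rows with $a_c=b_c=0$ are left unchanged. Write $F=\mathrm{KL}(q\|p_{O^+})$. For $a_c>0$, write
$$s_c=\frac{b_c}{a_c},\qquad \chi_c^2=\sum_v\frac{(P_c(v)-O_c^+(v))^2}{O_c^+(v)},$$
with the sum over the support of $O^+_c$. We write $\mathrm{kl}$ for the divergence between Bernoulli distributions.

**Lemma 1.** *If $F\ge\kappa J(O^+)$, then (2) holds.*

*Proof.* Either E-step gives $\mathrm{KL}(q\|p_O)\le J(O)$. Hence
$$(\rho+\kappa)J(O^+)\le G(O^+)\le G(O)\le(\rho+1)J(O).\qquad\square$$

**Lemma 2.** *Let $a_c>0$, and omit the index $c$. Then*
$$\mathrm{KL}(P\|O^+)\le\log(1+\chi^2)\le\min(\chi^2,\zeta\chi).$$
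*If $s=0$ then $\chi=0$. If $s>0$ then*
$$s\,\mathrm{KL}(Q\|O^+)\ \ge\ s\,\psi(1+\rho/s)\,\chi^2\ \ge\ \frac{\rho^2\chi^2}{2(s+\rho/3)}.$$

*Proof.* Jensen's inequality gives $\mathrm{KL}(P\|O^+)\le\log\mathbb E_P[P/O^+]=\log(1+\chi^2)$. If $s=0$ then $O^+=P$.

Otherwise put $w=\rho/s$ and $\xi=P/O^+-1\ge-1$. By (4), $Q/O^+=1-w\xi$, so $\mathrm{KL}(Q\|O^+)=\mathbb E_{O^+}\psi(1-w\xi)$. Taylor's formula gives, for $u\ge-1$,
$$\frac{\psi(1+u)}{u^2}=\int_0^1\frac{1-h}{1+uh}\,dh,$$
which decreases in $u$. Since $-w\xi\le w$, we obtain $\psi(1-w\xi)\ge\psi(1+w)\xi^2$. Taking expectations gives the first lower bound. Jensen's inequality for the density $2(1-h)$, whose mean is $1/3$, gives $\psi(1+w)\ge w^2/(2(1+w/3))$ and hence the second. $\square$

**Lemma 3.** *Let $\mathcal R$ be a compact set of spurious matrices. If EM maps $\mathcal R$ into its interior, relative to the set of stochastic matrices, then $\mathcal R$ contains a spurious local minimum of $\ell$.*

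*Proof.* Let $O$ minimize $\ell$ on $\mathcal R$. Then $O^+$ also minimizes $\ell$ on $\mathcal R$, and it lies in the interior. $\square$

## B LOCAL OPTIMA: DETAILS

### B.1 Proof of Theorem 1(a)

For a feedforward decoder, $a_c=0$ implies $b_c=0$, because $q(x)$ is supported where $p(x)>0$.

Choose $t$ uniformly from $\{0,\dots,n-1\}$ and record $c_t$, or a blank if $t\ge n(x)$. Context $c$ is recorded with probability $a_c/n$ under $p$ and $b_c/n$ under $q$. Any divergence $\mathrm{KL}(\mu\|\nu)$ is the sum of the nonnegative terms $\nu_i\psi(\mu_i/\nu_i)$. Applying data processing twice and dropping the blank term gives
$$\mathrm{KL}(q\|p_Q)\ge\mathrm{KL}\big(q(x)\|p(x)\big)\ge\frac1n\sum_ca_c\psi(s_c).$$
By (3),
$$F\ge\sum_ca_cH_c,\qquad H_c=\frac{\psi(s_c)}n+s_c\,\mathrm{KL}(Q_c\|O_c^+).\tag{5}$$
By Lemma 1, it suffices to show $H_c\ge\kappa\,\mathrm{KL}(P_c\|O^+_c)$ for each $c$ with $a_c>0$. We omit the index.

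Put $\sigma_\kappa=\rho^2/(2\kappa)-\rho/3$. The hypotheses are strict, so some $\kappa>1$ satisfies $\sigma_\kappa>1$ and $\psi(\sigma_\kappa)\ge\kappa\zeta^2n/4$.

If $s\le\sigma_\kappa$, Lemma 2 gives $H\ge\kappa\chi^2\ge\kappa\,\mathrm{KL}(P\|O^+)$.

Suppose $s>\sigma_\kappa$. The function $\psi(s)/(s+\rho/3)$ increases on $[1,\infty)$, since its derivative has numerator $(\rho/3)\log s+s-1$. By Lemma 2, the product of the two terms of $H$ is at least
$$\frac{\psi(s)}n\cdot\frac{\rho^2\chi^2}{2(s+\rho/3)}\ge\frac{\kappa\,\psi(\sigma_\kappa)\chi^2}n\ge\frac{\kappa^2\zeta^2\chi^2}4.$$
The arithmetic–geometric mean inequality gives $H\ge\kappa\zeta\chi\ge\kappa\,\mathrm{KL}(P\|O^+)$. $\square$

### B.2 Proof of Theorem 1(b)

Let $z$ attain the maximum defining $\zeta$, and put $r=1/(1+z^2)$. Then $\log(1/r)=\zeta z$ and $(1-r)/r=z^2$. Fix $\mu$ with $\lambda<\mu<\zeta/\sqrt2$, and set
$$\tau=\frac{\zeta}{\mu^2z},\qquad k=\lceil\tau\log n\rceil,\qquad m=n-k,\qquad \delta=\mu\tau(1-r)\sqrt{\frac{\log n}n}.$$
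Use the prior of §3.2. Let $\theta_{\mathtt A},\theta_{\mathtt B},\theta_{\mathtt C}$ be the probabilities of emitting $1$, with true values $r,1,1$.

The model is identifiable. The last $k$ outputs are always $1$, which forces $\theta_{\mathtt B}=\theta_{\mathtt C}=1$. The mean of $y_0$ then forces $\theta_{\mathtt A}=r$.

We apply Lemma 3 to
$$\mathcal R=\{|\theta_{\mathtt A}-r|\le\delta,\ \ |\theta_{\mathtt B}-r|\le\delta,\ \ \theta_{\mathtt C}\ge1-\delta\},$$
whose points are spurious for large $n$. All estimates below are uniform on $\mathcal R$.

*E-step.* Let $y$ be generated from $x$ by the true decoder. The log posterior odds of $x'$ against $x$ are
$$W=-\log(n-1)+k\log\frac{\theta_{\mathtt C}}{\theta_{\mathtt B}}+\sum_{t<m}\log\frac{O(y_t\mid\mathtt B)}{O(y_t\mid\mathtt A)}.$$
The second term is $(\zeta^2/\mu^2+o(1))\log n$. The sum has variance $O(n\delta^2)=O(\log n)$ and mean
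$$m\big[\mathrm{kl}(r\|\theta_{\mathtt A})-\mathrm{kl}(r\|\theta_{\mathtt B})\big]\ge-(1+o(1))\frac{n\delta^2}{2r(1-r)}=-\Big(\frac{\zeta^2}{2\mu^2}+o(1)\Big)\log n.$$
Since $\zeta^2/(2\mu^2)>1$, the mean of $W$ is at least a positive multiple of $\log n$. By Chebyshev's inequality, the posterior probability $\omega(y)$ of $x'$ tends to $1$ in probability.

*M-step.* By (4), each $\theta^+-r$ is a weighted sum of the values $y_t-r$, divided by the total weight. For $y$ generated from $x$, the sum $Y=\sum_{t<m}(y_t-r)$ has $\mathbb E|Y|\le\sqrt n$. Outputs generated from $x'$ have probability $1/n$, so they contribute at most $1$ to any unpaired count.

For $\mathtt A$, the paired data contributes zero to the numerator and weight $\rho m(1-1/n)$ to the denominator. As $\rho\ge1$,
$$|\theta^+_{\mathtt A}-r|\le\frac{\sqrt n+1}{\rho m(1-1/n)}=o(\delta).$$
For $\mathtt B$, we have $a_{\mathtt B}\le k+1$ and $b_{\mathtt B}\ge(1-1/n)\,m\,\mathbb E\omega=(1-o(1))n$. Hence
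$$|\theta_{\mathtt B}^+-r|\le\frac{\rho(k+1)(1-r)+\sqrt n+k+1}{(1-o(1))n}\le\Big(\frac\lambda\mu+o(1)\Big)\delta.$$
The symbol $\mathtt C$ is only ever aligned with the output $1$, so $\theta^+_{\mathtt C}=1$.

Thus EM maps $\mathcal R$ into its interior, and Lemma 3 applies. Throughout $\mathcal R$, with probability $1-o(1)$ the true input is $x$ and a posterior sample is $x'$. These sentences differ in every position. $\square$

### B.3 Proof of Theorem 2(a)

Relabel outputs so that $O_{\rm T}$ is the identity. Put $s_1=n/\log n$ and $\kappa=1+1/\rho$, so that $\rho\ge\log s_1+10$ and $\kappa\le2$. By (5), it again suffices to show $H_c\ge\kappa\,\mathrm{KL}(P_c\|O_c^+)$. Write $s=s_c$.

If $s\le\rho^2/5$, Lemma 2 gives $H_c\ge2\chi_c^2$, which is enough.

Suppose $s>\rho^2/5$. Since $q(y)=p_{\rm T}(y)$, the expected number of outputs equal to $c$ under $q$ is $a_c$. Hence $j=sQ_c(c)\le1$. By (4),
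$$\nu=sO_c^+(c)=\frac{s(\rho+j)}{\rho+s}\in[\rho-5,\ \rho+1].$$
Keep only the term for output $c$ in the divergence. Since $\psi$ decreases on $[0,1]$,
$$s\,\mathrm{KL}(Q_c\|O_c^+)\ge\nu\psi(j/\nu)\ge\nu\psi(1/\nu)=\nu-\log\nu-1\ge\rho-\log\rho-7.$$
On the other hand, $s\ge\rho$ gives
$$\kappa\,\mathrm{KL}(P_c\|O_c^+)=\kappa\log\frac{\rho+s}{\rho+j}\le\kappa\Big(\log\frac s\rho+1\Big)\le\kappa\log s-\log\rho+1.$$
It remains to show that $\rho-8+\psi(s)/n-\kappa\log s\ge0$.

For $s=us_1$ with $u\ge1$ and $n$ large, we have $\psi(s)/n\ge u/2$, and $u/2-2\log u\ge-1$. Therefore
$$\psi(s)/n-\kappa\log s\ge-\kappa\log s_1-1\ge-\log s_1-2.$$
For $s\le s_1$ the same bound follows from $\psi\ge0$. Since $\rho\ge\log s_1+10$, the proof is complete. $\square$

### B.4 Proof of Theorem 2(b)

Let $k=\lceil\log n\rceil$ and $m=n-k$. With probability $1/n$ the input is $1^n$. Otherwise it is uniform on binary strings with exactly $k$ ones. Let $\theta_i=O(1\mid i)$, with true values $\theta_0=0$ and $\theta_1=1$.

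Every true output has $k$ or $n$ ones. Applied to the input $1^n$, this forces $\theta_1=1$. The other inputs then force $\theta_0\in\{0,1\}$, and $\theta_0=1$ would make the output constant. So the model is identifiable.

We apply Lemma 3 to the set of spurious matrices
$$\mathcal R=\{\theta_0\le n^{-3},\ \ 1/n\le\theta_1\le(\rho+3)k/n\}.$$

*E-step.* Let $y$ have $k$ ones. Group the inputs with $k$ ones by the number $j$ of their ones that fall on zeros of $y$. Their likelihoods sum to at most
$$\sum_j\binom kj\binom mj\theta_1^{k-j}\theta_0^j\le\theta_1^k\,e^{km\theta_0/\theta_1}\le2\theta_1^k.$$
The input $1^n$ has likelihood $\theta_1^k(1-\theta_1)^m$. Using $n\theta_1^2=o(1)$, the posterior odds against $1^n$ are at most
$$\frac{2n}{\binom nk(1-\theta_1)^m}\le3n\exp\big(-k[\log(n/k)-\rho-3]\big)\le n^{-4},$$
because the bracket is at least $7-o(1)$. For $y=1^n$, the odds are at most $n(\theta_0/\theta_1)^m\le n^{-4}$. So $q$ gives the input $1^n$ probability at least $1-n^{-4}$.

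*M-step.* We have $a_0\ge n/2$ and $b_0\le n^{-3}$, so $\theta_0^+\le2n^{-4}$. We also have $k\le a_1\le k+1$ and $n\le\rho a_1+b_1\le2n$. As in §B.3, $b_1Q_1(1)\le a_1$. Hence
$$\frac1n<\frac k{2n}\le\theta_1^+\le\frac{(\rho+1)(k+1)}n<\frac{(\rho+3)k}n.$$
Thus EM maps $\mathcal R$ into its interior. $\square$

### B.5 Proof of Theorem 3(a)

Write $J=J(O^+)$ and $Z=\max(J,F)$. Put
$$U_c=a_c\,\mathrm{KL}(P_c\|O_c^+),\qquad V_c=b_c\,\mathrm{KL}(Q_c\|O_c^+).$$
By (3), $\sum_cU_c=J$ and $\sum_cV_c\le F$. Let $g=(4n+\rho/3)/\rho^2$, which is at most $1/16+1/24=5/48$. Let $I=\{c:b_c>4na_c\}$ and $B=\sum_{c\in I}b_c$.

We first bound $B$. The event $\mathcal E$ that some context in $I$ occurs has $q(\mathcal E)\ge B/n$ and $p_{\rm T}(\mathcal E)\le B/(4n)$. Use the triangle inequality through $p_{O^+}$ and the standard bound $\|\sqrt\mu-\sqrt\nu\|_2^2\le\mathrm{KL}(\mu\|\nu)$:
$$\tfrac12\sqrt{B/n}\le\sqrt{q(\mathcal E)}-\sqrt{p_{\rm T}(\mathcal E)}\le\|\sqrt q-\sqrt{p_{\rm T}}\|_2\le\sqrt F+\sqrt J.$$
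Hence $B\le16nZ$.

For $c\notin I$, Lemma 2 gives $U_c\le2gV_c\le\sqrt{2g}\,V_c$. For $c\in I$ with $a_c>0$, Lemma 2 and $\zeta\le1$ give
$$U_c^2\le a_c^2\chi_c^2\le\frac{2V_c(b_c+\rho a_c/3)}{\rho^2}\le8g\,V_c\,\frac{b_c}{16n}.$$
Thus $U_c\le\sqrt{2g}\,(V_c+b_c/(16n))$ for $c\in I$, trivially so if $a_c=0$. Summing over all contexts,
$$J\le\sqrt{2g}\,(F+Z)\le\sqrt{8g}\,Z\le\sqrt{5/6}\,Z.$$
If $J>0$, this forces $Z=F$. In all cases $F\ge\sqrt{6/5}\,J$, and Lemma 1 applies. $\square$

### B.6 Proof of Theorem 3(b)

The outputs are $0,1,*$, and we set $y_{-1}=0$. The prior gives probability $1/2$ to each of $x=\mathtt A^n$ and $x'=\mathtt B\mathtt C\mathtt B^{n-2}$. In the true decoder, context $(\mathtt B,0)$ emits $1$, contexts $(\mathtt C,1)$ and $(\mathtt B,*)$ emit $*$, and all other contexts emit a fair bit. So $x$ produces a uniform binary string, and $x'$ produces $y'=1{*}\cdots{*}$.

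Let $O^\circ$ be the true decoder with row $(\mathtt B,0)$ replaced by a fair bit. This halves the probability of $y'$, doubles that of each binary string starting with $0$, and preserves that of each binary string starting with $1$. Hence
$$J(O^\circ)=\tfrac12\log2,\qquad M(O^\circ)=\tfrac14\log2.$$

Write $\theta=O(1\mid\mathtt B,0)$ and $\delta=8/\sqrt n$. Consider any $O$ with $\theta=1/2+\delta$. Since $a_{(\mathtt B,0)}=1/2$,
$$J(O)\ge\tfrac12\log(1/\theta)\ge J(O^\circ)-\delta.$$

To bound $M(O)$, let $k=\lceil n/4\rceil$. Let $\mathcal E$ be the event that $y_{t-1}=0$ for at least $k$ indices $t\ge2$, and that $y_t=1$ for a fraction at most $1/2+\delta/2$ of the first $k$ such indices. The outputs at these indices are successive independent draws from one distribution. They are fair bits under $p_{\rm T}(\cdot\mid x)$, and draws from row $(\mathtt B,0)$ under $p_O(\cdot\mid x')$. Hoeffding's inequality gives
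$$p_{\rm T}(\mathcal E\mid x)\ge1-e^{-8}-o(1),\qquad p_O(\mathcal E\mid x')\le e^{-8}.$$
For large $n$, the event $\mathcal E\cup\{y'\}$ therefore has probability at least $0.999$ under $p_{\rm T}$. Under $p_O$ it has probability at most $\frac12+\frac12(\theta+e^{-8})\le0.76$. By data processing,
$$M(O)\ge\mathrm{kl}(0.999\,\|\,0.76)>\tfrac14>M(O^\circ)+\tfrac1{15}.$$

If $\rho\le\sqrt n/120$, then $\rho\delta\le1/15$, and so $\ell(O)>\ell(O^\circ)$. The loss is lower semicontinuous, so it attains its minimum on the compact set $\{\theta\le1/2+\delta\}$. We have shown that the minimizer has $\theta<1/2+\delta$. It is therefore a local minimum, and it is spurious because its loss is finite and $\theta<1$. $\square$

## C BALANCED TRAINING: DETAILS

### C.1 Proof of Theorem 4(a)

A balanced $q$ has $s_c=1$ whenever $a_c>0$. By (3) and Lemma 2,
$$F\ge\psi(1+\rho)\sum_ca_c\chi_c^2,\qquad J(O^+)\le\sum_ca_c\log(1+\chi_c^2).$$
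The function $\psi$ increases on $[1,\infty)$ and $\psi(e)=1$. For $\rho>e-1$, Lemma 1 applies with $\kappa=\psi(1+\rho)$.

For $\rho=e-1$, the same bounds give $F>J(O^+)$ unless $J(O^+)=0$. At a fixed point, $F=M^{\rm bal}(O)\le J(O)=J(O^+)$, so $J(O)=0$. $\square$

### C.2 Proof of Theorem 4(b)

For $\pi,\pi'\in[0,1)$, define
$$\bar\pi=\frac{\rho\pi+\pi'}{\rho+1},\qquad \Delta(\pi,\pi')=\mathrm{kl}(\pi\|\bar\pi)-\mathrm{kl}(\pi'\|\bar\pi).$$
As $\epsilon\to0$,
$$\Delta(0,\epsilon)=\frac{\epsilon}{\rho+1}\big(1-\psi(1+\rho)\big)+O(\epsilon^2).$$
This is positive for small $\epsilon>0$, because $\rho<e-1$. By continuity, there are $0<\pi<\pi'<1$ with $\Delta(\pi,\pi')>0$.

Let $\pi=\pi_0<\pi_1<\dots<\pi_d=\pi'$ be equally spaced, and read indices modulo $d+1$. For $1\le j\le d$ we have $\Delta(\pi_j,\pi_{j-1})=O(d^{-2})$. We can therefore fix $d$ so large that
$$D=\sum_{j=0}^d\Delta(\pi_j,\pi_{j-1})>0.$$

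The input symbols are $0,\dots,d$. Symbol $j$ emits $1$ with probability $\theta_j$, whose true value is $\pi_j$. The prior gives probability $1-1/m$ to $x=0^m1^m\cdots d^m$ and probability $1/m$ to $x'=1^m\cdots d^m0^m$. Both sentences have the same symbol counts, so the count constraint is vacuous and $\ell^{\rm bal}=\ell$.

Put $\theta_j^\circ=(\rho\pi_j+\pi_{j-1})/(\rho+1)$, which differs from $\pi_j$. Choose a closed box $\mathcal R\subset(0,1)^{d+1}$ centered at $\theta^\circ$ that excludes the truth and on which
$$\sum_j\big[\mathrm{kl}(\pi_j\|\theta_j)-\mathrm{kl}(\pi_{j-1}\|\theta_j)\big]\ge D/2.$$
This is possible because the sum equals $D$ at $\theta^\circ$.

In $x'$, symbol $j$ occupies the block that $x$ fills with $j-1$. For $y$ generated from $x$, the log posterior odds of $x'$ thus have mean at least $mD/2-\log m$ and variance $O(m)$, uniformly on $\mathcal R$. As $m\to\infty$, the posterior probability of $x'$ tends to $1$ in probability, and so $Q_j(1)\to\pi_{j-1}$. By (4), $\theta^+\to\theta^\circ$ uniformly on $\mathcal R$. For large $m$, Lemma 3 gives a spurious local minimum. $\square$
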